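# On the inradius of random polytopes in isotropic convex bodies

Claude

*Autonomous unpublished manuscript*

We study the inradius of the symmetric convex hull of $N$ independent uniform points in a symmetric convex body in $\mathbb R^n$ with identity covariance. Up to an additive error that vanishes as $n\to\infty$, the inradius is smallest for the cube, for every $N$, and largest for the Euclidean ball, provided that $N/n$ is bounded. We deduce that, for fixed $\varepsilon$ and large $n$, the number of points needed in the worst case for the hull to contain a ball of radius $\sqrt3-\varepsilon$ is $(c_*/\varepsilon+O(1))n$, with an explicit constant $c_*=1.388\ldots$.

*Keywords:* isotropic convex bodies; random polytopes; smallest singular value; ultrametricity

## 1. Introduction

This paper asks from which convex body it is hardest, and from which it is easiest, to sample a polytope that contains a large Euclidean ball. Let $K\subset\mathbb R^n$ be a symmetric convex body and let $X$ be uniformly distributed on $K$. We assume that $K$ is in isotropic position, meaning that $\mathbb E\langle X,\theta\rangle^2=\|\theta\|^2$ for all $\theta$. Two examples are the cube $Q_n=[-\sqrt3,\sqrt3]^n$ and the ball $E_n=\sqrt{n+2}\,B_2^n$.

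Let $\Gamma$ be the matrix whose rows are independent copies $X_1,\dots,X_N$ of $X$, and let $A$ be the convex hull of $\pm X_1,\dots,\pm X_N$. By duality, the inradius of $A$ is

$$r(\Gamma)=\min_{\|\theta\|=1}\|\Gamma\theta\|_\infty .$$

We use the notation $r(\cdot)$ for any matrix, and set $r_N(K)=\mathbb E\,r(\Gamma)$.

The inradius is at least the smallest singular value of $N^{-1/2}\Gamma$. Mendelson and Pajor (2006: Corollary 3.2) used this to prove the following:

**Theorem 1.1.** *If $0<\varepsilon<1/2$ and $N\ge c(\varepsilon)n\log^2n$, then $(1-\varepsilon)B_2^n\subset A$ with probability larger than $1/2$.*

The logarithms were removed by Adamczak *et al.* (2010). When $N/n$ tends to a limit, it is now known that the singular values do not distinguish between bodies: their limiting distribution (Pajor and Pastur 2009) and its edges (Chafaï and Tikhomirov 2018) are those of a Gaussian matrix. The inradius does distinguish between them. It never exceeds $\sqrt3$ for the cube, whereas for the ball it is of order $\sqrt{\log(N/n)}$ when $N/n$ is a large constant (Gluskin 1988). It is therefore natural to look for the extremal bodies, and for the sharp form of Theorem 1.1.

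Many lower bounds on random polytopes are known up to constant factors (Litvak *et al.* 2005; Dafnis *et al.* 2009; Guédon *et al.* 2022). The most precise general one that we know of is due to Hayakawa *et al.* (2023):

**Theorem 1.2.** *Let $0<\varepsilon,\delta<1$, and let $K^\delta$ be the set of points $x$ such that every closed half-space containing $x$ has probability at least $\delta$. If $N\ge(2n/\delta)\max\{1+\log(1/\varepsilon),6\}$, then $(1-\varepsilon)K^\delta\subset A$ with probability at least $1-e^{-n}$.*

For small $\varepsilon$, this shows that $Cn\varepsilon^{-1}\log(1/\varepsilon)$ points suffice for $A$ to contain $(\sqrt3-\varepsilon)B_2^n$. Estimates of this kind are too coarse to compare one body with another. Our main result is such a comparison.

**Theorem 1.3.** *For every $\varepsilon>0$ and $\alpha\ge1$ there is an $n_0$ such that, if $n\ge n_0$ and $K\subset\mathbb R^n$ is a symmetric convex body in isotropic position, each of the following holds with probability at least $1-\exp(-n^{1/3})$.*

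(i) *For any given $N$, $\ r(\Gamma)\ge r_N(Q_n)-\varepsilon$.*

(ii) *For any given $N\le\alpha n$, $\ |r(\Gamma)-r_N(K)|\le\varepsilon$ and $r(\Gamma)\le r_N(E_n)+\varepsilon$.*

Our second result removes the logarithm from the consequence of Theorem 1.2 and identifies the constant. With $g$ a standard Gaussian variable, set

$$\varphi(u)=\mathbb E(u+g)_+^3,\qquad c_*=\frac{3\sqrt3}{\min_{u>0}\varphi(u)/u}=1.388\ldots$$

**Theorem 1.4.** *There is an absolute constant $C$ such that, for $0<\varepsilon<\sqrt3$, $\delta>0$ and $n\ge n_0(\varepsilon,\delta)$, each of the following holds with probability at least $1-\exp(-n^{1/3})$.*

(i) *If $K\subset\mathbb R^n$ is a symmetric convex body in isotropic position and $N\ge(c_*/\varepsilon+C)n$, then $(\sqrt3-\varepsilon)B_2^n\subset A$.*

(ii) *If $K=Q_n$ and $N\le(c_*/\varepsilon-\delta)n$, then $(\sqrt3-\varepsilon)B_2^n\not\subset A$.*

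The difficulty is that $r(\Gamma)$ is the value of a non-convex minimization problem, a spherical perceptron, and we compare such values without computing them. In Section 2 we consider matrices with a single non-Gaussian column, and show that the uniform distribution is the worst choice for that column. The argument combines the ultrametricity theorem of Panchenko (2013a) with an inequality of Ellis *et al.* (1976). In Section 3 we reduce a general body to this case. The reduction builds on the universality method of Montanari and Saeed (2022). Their theorem concerns minimization over directions with nearly Gaussian marginals, and here the other directions cannot be discarded. Theorems 1.3 and 1.4 are proved in Section 4.

A few conventions are used throughout. Unless stated otherwise, $\alpha$ is fixed, $n\le N\le\alpha n$ and $n\to\infty$. Terms $o(1)$ are uniform in $N$ and in the distributions involved. Constants $c,C$ depend only on parameters that are held fixed. An event has *high probability* if it fails with probability at most $C\exp(-c\sqrt{n/\log n})$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or tensor, and for the operator norm of a matrix. Finally, $G$ is a standard Gaussian $N\times n$ matrix and $U$ is uniform on $[-\sqrt3,\sqrt3]$.

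## 2. The comparison inequality

All our matrices belong to the following class.

**Assumption 2.1.** *$M$ is an $N\times m$ matrix, $m\in\{n,n+1\}$, whose rows are independent copies of a centred log-concave vector with identity covariance.*

If $Y$ is a centred log-concave variable of variance one, let $\mathbf Y\in\mathbb R^N$ consist of independent copies of $Y$, independent of $G$. The $N\times(n+1)$ matrix $M_Y=[\mathbf Y\,|\,G]$ satisfies Assumption 2.1. The aim of this section is the following:

**Theorem 2.1.** *Let $Y$ and $Y'$ be symmetric log-concave variables of variance one. Assume that $Y$ is distributed as $RY'$, where $R\ge0$ is independent of $Y'$. Then*

$$\mathbb E\,r(M_{Y'})\le\mathbb E\,r(M_Y)+o(1).$$

A symmetric log-concave density is a mixture of uniform densities on symmetric intervals. Hence $Y'=U$ is admissible for every $Y$.

We need three known facts about $M$. First, the linear functionals of a row have bounded $\psi_1$ norms, by Borell's inequality.

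Second, a row satisfies the Poincaré inequality with constant $C_P=C\log n$ (Klartag 2023). A dimension-free bound is now known (see Bizeul *et al.* 2026), but is not needed. The Poincaré inequality tensorizes and implies exponential concentration (Ledoux 2001). Thus, if $F$ is a $CN^{-1/2}$-Lipschitz function of the entries of $M$, or of $M$ and $G$,

$$\Pr(|F-\mathbb EF|>s)\le C\exp\big(-cs\sqrt{N/\log n}\big).\tag{2.1}$$

In particular $\operatorname{var}F=o(1)$, and for any family of at most $\exp(n^{1/4})$ such functions,

$$\mathbb E\max_j|F_j-\mathbb EF_j|=o(1).\tag{2.2}$$

Third, the norms of the rows are concentrated, so Adamczak *et al.* (2011: Theorem 3.3) gives $\delta_0=\delta_0(\alpha)>0$ such that, with high probability,

$$\tfrac12\sqrt n\,\|y\|\le\|M^*y\|\le2\sqrt n\,\|y\|\quad\text{whenever }|\operatorname{supp}y|\le\delta_0N.\tag{2.3}$$

Splitting the coordinates into blocks shows that $\|M\|\le C\sqrt N$ on this event. Bounding $\|M\|$ by the Hilbert–Schmidt norm on its complement, we get $\mathbb E\|M\|^2\le CN$.

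The first step is to replace the supremum norm by an average. For $t\ge0$ and $z\in\mathbb R^N$, put

$$\ell_t(y)=(|y|-t)_+^2,\qquad \Phi_t(z)=\Big(\frac1N\sum_{i=1}^N\ell_t(z_i)\Big)^{1/2}=\frac{\operatorname{dist}(z,tB_\infty^N)}{\sqrt N},$$

$$D_t(M)=\min_{\|\theta\|=1}\Phi_t(M\theta),\qquad d_t(M)=\mathbb ED_t(M).$$

Then $D_t(M)=0$ exactly when $r(M)\le t$. Moreover, (2.1) applies to $D_t$, and to all the minima of $\Phi_t$ considered below. The next proof uses the passage from (2.3) to a quotient property, as in Wojtaszczyk (2010).

**Lemma 2.2.** *Let $M$ satisfy Assumption 2.1.*

(i) *We have $\mathbb E\,r(M)\le C$, and for each fixed $\varepsilon>0$, $|r(M)-\mathbb E\,r(M)|\le\varepsilon$ with high probability.*

(ii) *For a bounded sequence $t=t_n\ge0$, $d_t(M)=o(1)$ if and only if $\mathbb E\,r(M)\le t+o(1)$.*

**Proof.** Assume (2.3). Write $y=y'+y''$, where $y'$ retains the $\lfloor\delta_0N\rfloor$ largest coordinates of $y$ in absolute value. Then $\|y''\|\le C\|y\|_1/\sqrt N$ and $\frac12\sqrt n\|y'\|\le\|M^*y\|+\|M\|\|y''\|$. Hence

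$$\sqrt N\|y\|\le C_1(\|M^*y\|+\|y\|_1)\quad\text{for all }y\in\mathbb R^N.$$

By duality, $\sqrt NB_2^N\subset C_1(MB_2^m+B_\infty^N)$.

Let $\theta$ attain $D_t=D_t(M)$, so that $M\theta=w+z$ with $\|w\|_\infty\le t$ and $\|z\|=\sqrt ND_t$. There is an $x$ with $\|x\|\le C_1D_t$ and $\|z-Mx\|_\infty\le C_1D_t$. Testing on $\theta-x$ gives

$$r(M)\le\frac{t+C_1D_t}{1-C_1D_t}\quad\text{whenever }C_1D_t<1.\tag{2.4}$$

Taking $\theta=e_1$ shows that $d_t\le C/t$. By (2.1) and (2.4), there is a $\tau=\tau(\alpha)$ such that $r(M)\le\tau$ with high probability. Therefore $d_\tau=o(1)$.

Fix a small $\delta>0$, and let $t_0\le\tau$ be the least $t\ge0$ with $d_t\le\delta$. With high probability $D_{t_0}\le2\delta$, and then $r(M)\le t_0+C\delta$ by (2.4). If $t_0>0$, then $d_{t_0}=\delta$, so with high probability $D_{t_0}>0$ and $r(M)>t_0$. Since $\mathbb E\,r(M)^2\le N$, this proves (i), and also that $\mathbb E|r(M)-\mathbb E\,r(M)|=o(1)$.

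One implication in (ii) follows from (2.1), (2.4) and (i). The other follows from $D_t\le(r(M)-t)_+$. □

From now on $t$ lies in a bounded interval, and $\sigma=\sqrt{1-a^2}$ for $|a|\le1$. We have

$$d_t(M_Y)=\min_{|a|\le1}\ \mathbb E\min_{\|v\|=\sigma}\Phi_t(a\mathbf Y+Gv)+o(1).\tag{2.5}$$

Indeed, the inner minimum is a Lipschitz function of $\arccos a$, with constant $\|M_Y\|/\sqrt N$. One may thus restrict $\arccos a$ to $n$ equally spaced values and apply (2.2).

We shall change matrices one row at a time. To measure the effect of a row we use polynomial approximation, an idea taken from Montanari and Saeed (2022).

**Lemma 2.3.** *Fix $\beta,C_0,\varepsilon>0$. There is a polynomial $\pi$ with the following property. If $\xi$ is a random field and $\mu$ is a random probability measure on its index set, with $\mathbb E\int\xi^4\,d\mu\le C_0$, then*

$$Z=\int\exp(-\beta\ell_t(\xi(v)))\,d\mu(v)$$

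*satisfies $\mathbb E\log^2Z\le\beta^2C_0$ and $|\mathbb E\log Z-\mathbb E\pi(Z)|\le\varepsilon$.*

**Proof.** By Jensen's inequality, $0\le-\log Z\le\beta\int\xi^2d\mu$, which gives the first bound. Replacing $\log Z$ by $\max\{\log Z,-L\}$ therefore changes its mean by at most $\beta^2C_0/L$. The truncated logarithm is continuous on $[0,1]$, so it can be uniformly approximated by polynomials. □

Note that if $v_1,\dots,v_k$ are sampled independently from $\mu$, then

$$\mathbb EZ^k=\mathbb E\prod_{l=1}^k\exp(-\beta\ell_t(\xi(v_l))).\tag{2.6}$$

Next, for $0<\zeta\le1$ and $s\ge0$, define

$$\mathcal S_{\zeta,s}V(y)=-\zeta^{-1}\log\mathbb Ee^{-\zeta V(y+sg)},\qquad \mathcal S_{0,s}V(y)=\mathbb EV(y+sg).$$

Let $\mathcal V$ be the class of even, non-negative $C^1$ functions of at most quadratic growth such that $V'$ is locally absolutely continuous and $V''$ is non-decreasing on $(0,\infty)$. Clearly $\beta\ell_t\in\mathcal V$. The following lemma is a form of the single-site GHS inequality of Ellis *et al.* (1976).

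**Lemma 2.4.** *If $V\in\mathcal V$, then $\mathcal S_{\zeta,s}V\in\mathcal V$ for $0<\zeta\le1$. The function $y\mapsto\mathcal S_{\zeta,s}V(\sqrt y)$ is convex on $[0,\infty)$ for $0\le\zeta\le1$.*

**Proof.** Let $\zeta,s>0$. The function $W=\mathcal S_{\zeta,s}V$ is smooth and even, and $0\le W\le\mathcal S_{0,s}V$. For $y\ge0$, the number $-\zeta s^6W'''(y)$ is the third central moment of the density

$$\rho(x)\propto\exp\big(-\zeta V(x)-(x-y)^2/2s^2\big).$$

The mean $\bar x$ of $\rho$ is non-negative. The function $\log\rho(\bar x+z)-\log\rho(\bar x-z)$ vanishes at $0$. It is concave on $[0,\infty)$, because its second derivative is $\zeta(V''(\bar x-z)-V''(\bar x+z))\le0$.

Hence $q(z)=\rho(\bar x+z)-\rho(\bar x-z)$ is non-negative up to some point $z_0$ and non-positive after it. Since $\int_0^\infty zq(z)\,dz=0$, we may take $z_0$ finite, and

$$\int_0^\infty z^3q(z)\,dz=\int_0^\infty z(z^2-z_0^2)q(z)\,dz\le0.$$

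Thus $W\in\mathcal V$. For any $W\in\mathcal V$, the derivative $W'$ is convex on $[0,\infty)$ and vanishes at $0$. So $W'(y)/y$ is non-decreasing, which means that $W(\sqrt y)$ is convex. The case $\zeta=0$ follows by letting $\zeta\to0$. □

These operators arise from Ruelle cascades, for which we refer to Panchenko (2013b: Chapter 2). A cascade has parameters $0<\zeta_0<\dots<\zeta_{b-1}<1$ and $0\le q_0<\dots<q_b\le1$. It consists of random probability weights $(w_\gamma)_{\gamma\in\mathbb N^b}$. The overlap of $\gamma$ and $\gamma'$ is $q_j$, where $j$ is the length of their common initial segment. Let $z(\gamma)$ be a centred Gaussian process, independent of the weights, with the overlap as its covariance. Then, for $V\in\mathcal V$,

$$-\mathbb E\log\sum_\gamma w_\gamma e^{-V(y+\sigma z(\gamma))}=\mathcal S_{0,s_0}\mathcal S_{\zeta_0,s_1}\cdots\mathcal S_{\zeta_{b-1},s_b}V(y),\tag{2.7}$$

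where $s_0=\sigma\sqrt{q_0}$ and $s_j=\sigma\sqrt{q_j-q_{j-1}}$.

After a small perturbation, every Gibbs measure resembles a cascade. To state this, let $h_p$, $p\ge1$, be independent centred Gaussian processes on $S^{n-1}$ with covariances $\langle v,w\rangle^p$. For a sequence $x=(x_p)$ put $h_x=\sum_p2^{-p}x_ph_p$. We give $[1,2]^{\mathbb N}$ the product of the uniform measures.

**Theorem 2.5** (Panchenko). *Let $T_n\subset S^{n-1}$ be finite, and let $H_n$ be a random function on $T_n$, independent of $(h_p)$. Let $\mu_{n,x}$ be the probability measure on $T_n$ proportional to $\exp(H_n+n^{1/3}h_x)$. Assume that*

$$\operatorname{var}\Big(\log\sum_{v\in T_n}\exp\big(H_n(v)+n^{1/3}h_x(v)\big)\Big)\le Cn\quad\text{for all }x\in[0,3]^{\mathbb N}.$$

*Let $\Omega_n\subset[1,2]^{\mathbb N}$ have measure bounded away from zero. Then there are $x(n)\in\Omega_n$ such that, along a subsequence, the array $(\langle v_l,v_{l'}\rangle)_{l\ne l'}$ of an independent sample from $\mu_{n,x(n)}$ converges in distribution. Its limit is also a limit in distribution of overlap arrays of samples from cascades.*

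This combines several results in Panchenko (2013b). Theorem 3.2 there gives the Ghirlanda–Guerra identities on average over $x$; its proof needs only that the configurations have a common norm. By Markov's inequality the identities hold asymptotically along suitable $x(n)\in\Omega_n$. The description of the limit then follows from ultrametricity, Talagrand's positivity principle and the approximation by cascades (Theorems 2.14, 2.16 and 2.17 there).

**Proof of Theorem 2.1.** By Lemma 2.2(ii), applied with $t=\mathbb E\,r(M_Y)$, it is enough to show that $d_t(M_{Y'})\le d_t(M_Y)+o(1)$. By (2.5) and (2.1), this will follow if, uniformly in $a$,

$$\mathbb E\min_{\|v\|=1}\Phi_t^2(a\mathbf Y'+\sigma Gv)\le\mathbb E\min_{\|v\|=1}\Phi_t^2(a\mathbf Y+\sigma Gv)+o(1).\tag{2.8}$$

Fix $\beta>0$, $0<\delta<1$ and a $\delta$-net $T\subset S^{n-1}$ with $|T|\le(3/\delta)^n$. Let $\mathbf Y^j$ have the first $j$ coordinates of $\mathbf Y'$ and the remaining coordinates of $\mathbf Y$. Set

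$$F_j=-\log\sum_{v\in T}\exp\big(-\beta N\Phi_t^2(a\mathbf Y^j+\sigma Gv)+n^{1/3}h_x(v)\big).$$

Since $\mathbb Eh_x(v)^2\le3$, Jensen's inequality shows that the perturbation changes $\mathbb EF_j$ by $O(n^{2/3})$. Hence $\mathbb EF_N/(\beta N)$ and $\mathbb EF_0/(\beta N)$ differ from the two expectations in (2.8) by at most

$$C\delta+\beta^{-1}\log(3/\delta)+o(1).\tag{2.9}$$

Let $\mu_j$ be the Gibbs measure associated with $F_j$ when the $j$th row is deleted. With $\mathbf g$ an independent standard Gaussian vector, define

$$\Psi(\mu_j,Y)=-\mathbb E\log\int\exp\big(-\beta\ell_t(aY+\sigma\langle\mathbf g,v\rangle)\big)\,d\mu_j(v).$$

Then

$$\mathbb EF_{j-1}-\mathbb EF_j=\Psi(\mu_j,Y)-\Psi(\mu_j,Y')=:\Delta_j(x),$$

and $|\Delta_j(x)|\le C$ by Lemma 2.3. We claim that $\min_j\mathbb E_x\Delta_j(x)\ge-o(1)$.

If not, there are $c>0$, a subsequence and indices $j=j(n)$ such that $\Omega_n=\{x:\Delta_j(x)\le-c\}$ has measure bounded away from zero. The variance condition of Theorem 2.5 holds for $\mu_j$. Indeed, deleting one more row changes the logarithm of the partition function by a variable with bounded second moment, by Lemma 2.3. So the rows contribute $O(N)$ to the variance, by the Efron–Stein inequality. The perturbation contributes $O(n^{2/3})$, by the Gaussian Poincaré inequality. Take the points $x(n)\in\Omega_n$ given by the theorem.

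For a cascade $w$, define

$$\Psi(w,Y)=-\mathbb E\log\sum_\gamma w_\gamma\,\mathbb E_g\exp\Big(-\beta\ell_t\big(aY+\sigma z(\gamma)+\sigma\sqrt{1-q_b}\,g\big)\Big).$$

For both $\mu_j$ and $w$, the moment (2.6) equals $\mathbb E\psi(\mathcal R)$. Here $\mathcal R$ is the matrix of overlaps of $k$ samples, with its diagonal set to one, and

$$\psi(\mathcal R)=\mathbb E\prod_{l\le k}\exp(-\beta\ell_t(aY+\sigma z_l)),\qquad (z_l)\sim N(0,\mathcal R).$$

The functions $e^{-\beta\ell_t}$ are uniformly bounded and uniformly Lipschitz. Hence the functions $\psi$ are equicontinuous, uniformly in $a$, $t$ and the law of $Y$. By Lemma 2.3 and Theorem 2.5, there is a cascade $w$ such that, for some large $n$, the numbers $\Psi(w,Y)$ and $\Psi(w,Y')$ are within $c/3$ of $\Psi(\mu_j,Y)$ and $\Psi(\mu_j,Y')$ respectively. Thus $\Psi(w,Y)<\Psi(w,Y')$.

On the other hand, apply (2.7) to $V=\mathcal S_{1,\sigma\sqrt{1-q_b}}(\beta\ell_t)$. It gives $\Psi(w,Y)=\mathbb Ef(aY)$ and $\Psi(w,Y')=\mathbb Ef(aY')$ for a single even function $f$. By Lemma 2.4, $f(\sqrt{\cdot})$ is convex. Since $\mathbb ER^2=1$, Jensen's inequality yields

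$$\Psi(w,Y)=\mathbb Ef\big(\sqrt{R^2a^2Y'^2}\big)\ge\mathbb Ef(aY')=\Psi(w,Y').$$

This contradiction proves the claim.

Summing over $j$ gives $\mathbb E_x\mathbb EF_N\le\mathbb E_x\mathbb EF_0+o(N)$. To obtain (2.8) from (2.9), let $n\to\infty$, then $\beta\to\infty$, and finally $\delta\to0$. □

## 3. The reduction to one marginal

In this section $X$ is any centred log-concave vector in $\mathbb R^n$ with identity covariance, and the rows of $\Gamma$ are independent copies of $X$.

**Theorem 3.1.** *For $n\le N\le\alpha n$,*

$$\mathbb E\,r(\Gamma)=\inf_{\|\theta\|=1}\mathbb E\,r(M_{\langle X,\theta\rangle})+o(1).$$

Let $\mathcal K(z)=\log\mathbb Ee^{\langle z,X\rangle}$, and let $\kappa_p=\nabla^p\mathcal K(0)$ be the cumulant tensors. We measure how far a direction is from being Gaussian by the seminorm

$$|||v|||=\max_{3\le p\le\log\log n}\ \sup_{w_2,\dots,w_p\in B_2^n}|\kappa_p(v,w_2,\dots,w_p)|.$$

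The next proof uses the Appell polynomials of $X$. Their relation to cumulants and to the Poincaré inequality also appears in recent work on the Kannan–Lovász–Simonovits conjecture (see Balasubramanian and Kasiviswanathan 2026; Bizeul *et al.* 2026).

**Lemma 3.2.** *If $\mathbf g$ is a standard Gaussian vector in $\mathbb R^n$, then $\mathbb E|||\mathbf g|||\le n^{o(1)}$.*

**Proof.** For a symmetric tensor $\mathsf T$ of order $k$, define the polynomial $P_{\mathsf T}$, linear in $\mathsf T$, by

$$e^{\langle z,x\rangle-\mathcal K(z)}=\sum_{k\ge0}P_{z^{\otimes k}}(x)/k!.$$

For $k\ge1$ we have $\mathbb EP_{\mathsf T}(X)=0$ and $\partial_iP_{\mathsf T}=kP_{\mathsf T(e_i,\cdot)}$. Applying the Poincaré inequality $k$ times,

$$\mathbb EP_{\mathsf T}(X)^2\le(k!)^2C_P^k\|\mathsf T\|^2.$$

Now compare coefficients in the identity

$$\mathbb E\,e^{\langle w,X\rangle-\mathcal K(w)}e^{\langle z,X\rangle-\mathcal K(z)}=e^{\mathcal K(w+z)-\mathcal K(w)-\mathcal K(z)}.$$

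The terms of degree one in $w$ give $\kappa_{k+1}(w,\mathsf T)=\mathbb E\langle w,X\rangle P_{\mathsf T}(X)$. Hence $\kappa_{k+1}$, viewed as an operator $A_k:(\mathbb R^n)^{\otimes k}\to\mathbb R^n$, has norm at most $k!\,C_P^{k/2}$.

The terms of degree two give, for a symmetric tensor $\mathsf S$ of order two,

$$\kappa_{k+2}(\mathsf S,\mathsf T)=\mathbb EP_{\mathsf S}(X)P_{\mathsf T}(X)-\sum_{j=1}^{k-1}\binom kj\langle\mathsf S,(A_j\otimes A_{k-j})\mathsf T\rangle.$$

Hence $\kappa_{k+2}$, viewed as an operator $B_k:(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes2}$, has norm at most $(k+1)!\,C_P^{(k+2)/2}$.

Let $p=k+2$, and regard $W_i=\kappa_p(e_i,\cdot,\cdot)$ as an $n\times n^k$ matrix. Then $\sum_iW_iW_i^*=A_{k+1}A_{k+1}^*$ and $\sum_iW_i^*W_i=B_k^*B_k$. The non-commutative Khintchine inequality (Lust-Piquard and Pisier 1991; see Tropp 2015: Theorem 4.1.1) gives

$$\mathbb E\Big\|\sum_ig_iW_i\Big\|\le C\sqrt{p\log n}\,\max\{\|A_{k+1}\|,\|B_k\|\}\le C\sqrt{p\log n}\;p!\,C_P^{p/2}.$$

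The norm on the left dominates the $p$th supremum in the definition of $|||\mathbf g|||$. The sum of these bounds over $p\le\log\log n$ is $n^{o(1)}$. □

Put $J=\lfloor\frac1{10}\log_2n\rfloor$ and $\eta=J^{-1/2}$. For $u\in B_2^n$, let

$$T_u=\big\{v\in B_2^n:\ |||v|||\le\eta,\ \ |\langle u,v\rangle|\le2\eta,\ \ \big|\|u+v\|-1\big|\le\eta\big\}.$$

**Lemma 3.3.** *For large $n$ there is a set $\mathcal N\subset B_2^n$, with $|\mathcal N|\le\exp(n^{1/4})$, such that each $\theta\in S^{n-1}$ is within $\eta$ of some $u+v$ with $u\in\mathcal N$ and $v\in T_u$.*

**Proof.** Let $L$ be the compact convex set with support function $|||\cdot|||$. By Lemma 3.2 and Sudakov's inequality, $B_2^n\cap2^JL$ has an $\eta$-net $\mathcal N$ with $\log|\mathcal N|\le n^{1/5+o(1)}$.

For $0\le j\le J$, let $u_j$ be the point of $2^jL$ nearest to $\theta$, and put $v_j=\theta-u_j$. The characterization of the nearest point gives

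$$s_j:=\langle u_j,v_j\rangle=2^j|||v_j|||\ge0.$$

Since $\|u_j\|^2+\|v_j\|^2+2s_j=1$, both vectors lie in $B_2^n$ and $s_j\le1/2$. Therefore $(1+s_j)u_j\in2^{j+1}L$, and

$$\|v_{j+1}\|^2\le\|v_j-s_ju_j\|^2\le\|v_j\|^2-s_j^2.$$

It follows that $s_j\le\eta$ for some $j<J$. Take $v=v_j$ and any $u\in\mathcal N$ within $\eta$ of $u_j$. □

On $T_u$ the matrix $\Gamma$ may be replaced by an independent Gaussian matrix. Row-by-row replacement is also used, in a related problem, by Koehler and Sohn (2026).

**Lemma 3.4.** *Uniformly in $u\in B_2^n$ with $T_u\ne\emptyset$,*

$$\mathbb E\min_{v\in T_u}\Phi_t(\Gamma u+\Gamma v)=\mathbb E\min_{v\in T_u}\Phi_t(\Gamma u+Gv)+o(1).$$

**Proof.** By (2.1), it suffices to compare the expected minima of $\Phi_t^2$. As in (2.9), replace $T_u$ by a $\delta$-net of at most $(3/\delta)^n$ of its points, and replace the minimum by $-(\beta N)^{-1}\log\sum_v\exp(-\beta N\Phi_t^2)$. It then suffices to show, for fixed $\beta$ and $\delta$, that changing one row alters the expected logarithm by $o(1)$.

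The Gibbs measure formed from the other rows is independent of the row being changed. By Lemma 2.3 and (2.6), we need only show that, for fixed $k$ and uniformly in $v_1,\dots,v_k\in T_u$, the vectors

$$\big(\langle X,u+v_l\rangle\big)_{l\le k}\quad\text{and}\quad\big(\langle X,u\rangle+\langle\mathbf g,v_l\rangle\big)_{l\le k}$$

give the same mean, up to $o(1)$, to the function $\prod_le^{-\beta\ell_t(y_l)}$.

Both vectors are centred, and their covariances differ by at most $4\eta$. For $p\ge3$, every joint cumulant of order $p$ of the second vector equals $\kappa_p(u,\dots,u)$. By multilinearity, those of the first differ from this number by at most $2^p\eta$, once $p\le\log\log n$.

Both vectors have bounded $\psi_1$ norms. Hence any subsequence has a further subsequence along which they converge in law and in all moments. The two limits have the same moments and are determined by them, so they coincide. The test functions are uniformly bounded and uniformly Lipschitz, and the assertion follows. □

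**Proof of Theorem 3.1.** By Lemma 2.2(ii), it suffices to prove that

$$d_t(\Gamma)=\inf_{\|\theta\|=1}d_t(M_{\langle X,\theta\rangle})+o(1).\tag{3.1}$$

We realize $M_{\langle X,\theta\rangle}$ as $[\Gamma\theta\,|\,G]$.

Lemma 3.3, (2.2) and Lemma 3.4 give, in turn,

$$\begin{aligned}d_t(\Gamma)&\ge\mathbb E\min_{u\in\mathcal N}\min_{v\in T_u}\Phi_t(\Gamma u+\Gamma v)-o(1)\\&\ge\min_{u\in\mathcal N}\mathbb E\min_{v\in T_u}\Phi_t(\Gamma u+\Gamma v)-o(1)\\&\ge\min_{u\in\mathcal N}\mathbb E\min_{v\in T_u}\Phi_t(\Gamma u+Gv)-o(1),\end{aligned}$$

where points with $T_u=\emptyset$ are omitted. Write $u=a\theta$ with $\|\theta\|=1$. Then $\Gamma u+Gv$ is the image of $(a,v)$ under $[\Gamma\theta\,|\,G]$, and $\|(a,v)\|=1+O(\eta)$ for $v\in T_u$. So the last expectation is at least $d_t(M_{\langle X,\theta\rangle})-o(1)$.

For the reverse inequality, fix $\theta$. Choose $a$ attaining the minimum in (2.5) for $Y=\langle X,\theta\rangle$, and put $u=a\theta$. A uniform point $v$ of $\sigma S^{n-1}$ satisfies $\mathbb E|||v|||\le n^{-1/2+o(1)}$, by Lemma 3.2, and $\mathbb E\langle u,v\rangle^2\le1/n$. Hence it lies in $T_u$ with probability $1-o(1)$.

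Let $O$ be an independent uniform orthogonal matrix. Given $\Gamma$ and $G$, a minimizer of $\Phi_t(\Gamma u+Gv)$ over $\sigma S^{n-1}$ therefore lies in $OT_u$ with probability $1-o(1)$. In any case, the minimum over $OT_u$ is at most $(\|\Gamma\|+\|G\|)/\sqrt N$. By the rotation invariance of $G$,

$$\mathbb E\min_{v\in T_u}\Phi_t(\Gamma u+Gv)=\mathbb E\min_{v\in OT_u}\Phi_t(\Gamma u+Gv)\le d_t(M_{\langle X,\theta\rangle})+o(1).$$

By Lemma 3.4, and since $\|u+v\|=1+O(\eta)$ on $T_u$, the left-hand side is at least $d_t(\Gamma)-o(1)$. This proves (3.1). □

## 4. Applications

We first identify the extremal bodies when $N/n$ is bounded.

**Corollary 4.1.** *Let $n\le N\le\alpha n$, and let $K$ be a symmetric convex body in isotropic position. Then*

$$r_N(Q_n)-o(1)\le r_N(K)\le r_N(E_n)+o(1),$$

*and $r_N(Q_n)=\mathbb E\,r(M_U)+o(1)$. For fixed $1\le p\le2$, the isotropic multiple of $B_p^n$ attains the upper bound up to $o(1)$.*

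**Proof.** The marginals of $K$ are symmetric and log-concave, so Theorems 2.1 and 3.1 give $r_N(K)\ge\mathbb E\,r(M_U)-o(1)$. For the cube, the choice $\theta=e_1$ in Theorem 3.1 gives the reverse inequality. Also, $r(M_Y)\le r(G)$ for every $Y$, so $r_N(K)\le\mathbb E\,r(G)+o(1)$.

Now let $X$ be uniform on the isotropic multiple of $B_p^n$. Let $W$ be the isotropic vector with independent coordinates of density proportional to $\exp(-|x/\lambda|^p)$. Then $W$ is distributed as $\rho X$, where $\rho$ is independent of $X$, $\mathbb E\rho^2=1$, and $\rho^p$ is a multiple of a gamma variable with shape $n/p+1$ (Barthe *et al.* 2005). With high probability, $N$ copies of $\rho$ all lie within any fixed distance of $1$. By Lemma 2.2(i), $X$ and $W$ give the same expected inradius up to $o(1)$. For $p=2$ this shows that $r_N(E_n)=\mathbb E\,r(G)+o(1)$.

For $1\le p\le2$, the coordinates of $W$ are Gaussian scale mixtures (see Eskenazis *et al.* 2018), and hence so is every $\langle W,\theta\rangle$. Theorem 2.1 with $Y'=g$ and Theorem 3.1 bound the expected inradius from below by $\mathbb E\,r(M_g)-o(1)$. Finally, $\mathbb E\,r(M_g)=\mathbb E\,r(G)+o(1)$, by Theorem 3.1 applied to a Gaussian vector. □

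It remains to estimate $r(M_U)$. We use Gordon's (1985) inequality, in the way that is customary for perceptrons (Stojnic 2013; Thrampoulidis *et al.* 2015). Let $\mathbf g\in\mathbb R^N$ and $\mathbf g'\in\mathbb R^n$ be independent standard Gaussian vectors. If $v$ and $y$ range over compact sets and $\psi$ is continuous, then

$$\mathbb E\min_v\max_y\big[\langle Gv,y\rangle+g\|v\|\|y\|+\psi(y)\big]\ge\mathbb E\min_v\max_y\big[\|v\|\langle\mathbf g,y\rangle+\|y\|\langle\mathbf g',v\rangle+\psi(y)\big].\tag{4.1}$$

Changing signs and exchanging the roles of $v$ and $y$ gives the opposite inequality for $\max_y\min_v$.

**Proof of Theorem 1.4.** We shall use the formula $\sqrt N\Phi_t(z)=\max_{\|y\|\le1}(\langle z,y\rangle-t\|y\|_1)$. Integrating over $U$ gives, for $a,\sigma>0$ and $t\ge0$,

$$\mathbb E\ell_t(aU+\sigma g)=\frac{\sigma^3}{3\sqrt3\,a}\left[\varphi\Big(\frac{\sqrt3a-t}{\sigma}\Big)-\varphi\Big(\frac{-\sqrt3a-t}{\sigma}\Big)\right].\tag{4.2}$$

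(i) Let $t=\sqrt3-\varepsilon$. Apply (4.1) with $\|v\|=\sigma$, $\|y\|\le1$ and $\psi(y)=a\langle\mathbf U,y\rangle-t\|y\|_1$, conditionally on $\mathbf U$. Together with (2.5) and the law of large numbers, this gives

$$d_t(M_U)\ge\min_{0\le\sigma\le1}\Big\{\big(\mathbb E\ell_t(aU+\sigma g)\big)^{1/2}-\sigma\sqrt{n/N}\Big\}-o(1),\qquad a=\sqrt{1-\sigma^2}.\tag{4.3}$$

The variable $aU+\sigma g$ is symmetric and log-concave with variance one, so it is distributed as $RU$ with $\mathbb ER^2=1$. Since $\ell_t(\sqrt\cdot)$ is convex,

$$\mathbb E\ell_t(aU+\sigma g)\ge\mathbb E\ell_t(U)=\frac{\varepsilon^3}{3\sqrt3}.\tag{4.4}$$

We claim that, for an absolute constant $C_0$ and all $0\le\sigma\le1$,

$$\sigma^2\le(c_*/\varepsilon+C_0)\,\mathbb E\ell_t(aU+\sigma g).\tag{4.5}$$

By (4.4) we may assume that $\varepsilon$ is smaller than any given absolute constant. If $\sigma$ exceeds a small absolute constant $\sigma_0$, then $\mathbb E\ell_t(aU+\sigma g)\ge\mathbb E\ell_{\sqrt3}(aU+\sigma g)\ge c$, and (4.5) holds.

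Suppose that $0<\sigma\le\sigma_0$, and put $u=\varepsilon/\sigma$. The first argument of $\varphi$ in (4.2) is at least $u-\sqrt3\sigma$, and the second is at most $-1/\sigma$. The function $\varphi$ is increasing, $\log\varphi$ is Lipschitz on $[-1,\infty)$, and $\varphi(-1/\sigma)\le C\sigma$. Hence the bracket in (4.2) is at least $(1-C\sigma)\varphi(u)$, and

$$\sigma^{-2}\mathbb E\ell_t(aU+\sigma g)\ge(1-C\sigma)\frac{\sigma\varphi(u)}{3\sqrt3}\ge(1-C\sigma)\max\{\varepsilon/c_*,\,c\sigma\}.$$

If $\sigma\ge C'\varepsilon$, with $C'$ a large absolute constant, the right-hand side is at least $\varepsilon/c_*$. Otherwise it is at least $(1-CC'\varepsilon)\varepsilon/c_*$. This proves (4.5).

Take $N=\lceil(c_*/\varepsilon+C_0+1)n\rceil$. By (4.3)–(4.5), $d_t(M_U)$ is bounded away from zero. Lemma 2.2(ii) then gives $\mathbb E\,r(M_U)\ge t+c(\varepsilon)$ for large $n$. By Corollary 4.1 and Lemma 2.2(i), $r(\Gamma)>t$ with high probability. Adding points only enlarges $A$, so the same holds for larger $N$.

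(ii) If $N<n$, then $r(\Gamma)=0$, so assume that $N\ge n$. Let $u_*$ minimize $\varphi(u)/u$, and set

$$\varepsilon'=c_*n/N,\qquad t=\sqrt3-\varepsilon',\qquad\sigma=\varepsilon'/u_*.$$

Since $\varphi(u)\ge\mathbb E(u+g)^3\ge3u$, we have $c_*\le\sqrt3$, and so $t\ge0$. By (4.2) with $a=1$,

$$\mathbb E\ell_t(U+\sigma g)\le\frac{\sigma^3\varphi(u_*)}{3\sqrt3}=\sigma^2\frac nN.$$

The vector $(1,v)$ has norm at least one, and shrinking a vector does not increase $\Phi_t$. Hence $D_t(M_U)\le\min_{\|v\|\le\sigma}\Phi_t(\mathbf U+Gv)$. This is a convex problem, so the minimum over $v$ and the maximum over $y$ can be exchanged. Apply the reversed form of (4.1), and test its right-hand side on $v=-\sigma\mathbf g'/\|\mathbf g'\|$. We obtain

$$d_t(M_U)\le\mathbb E\Big(\Phi_t(\mathbf U+\sigma\mathbf g)-\sigma\|\mathbf g'\|/\sqrt N\Big)_++o(1)=o(1).$$

By Lemma 2.2(ii) and Corollary 4.1,

$$r_N(Q_n)\le\sqrt3-c_*\frac nN+o(1).$$

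If $N\le(c_*/\varepsilon-\delta)n$, then $c_*n/N$ exceeds $\varepsilon$ by a fixed amount. Lemma 2.2(i) completes the proof. □

**Proof of Theorem 1.3.** For $N<n$ all the inradii vanish. For $n\le N\le\alpha n$, both assertions follow from Corollary 4.1 and Lemma 2.2(i). To obtain (i) for all $N$, assume that $\varepsilon<\sqrt3$ and enlarge $\alpha$ so that $\alpha\ge c_*/\varepsilon+C$. If $N\ge\alpha n$, Theorem 1.4(i) gives $r(\Gamma)\ge\sqrt3-\varepsilon\ge r_N(Q_n)-\varepsilon$ with the required probability. □

The same estimates give a numerical form of Theorem 1.1. Since $(\sqrt3-1)^3/(3\sqrt3)>1/14$, inequalities (4.3) and (4.4) with $t=1$, followed by the last step in the proof of Theorem 1.4(i), yield the following:

**Corollary 4.2.** *If $n$ exceeds an absolute constant, $K\subset\mathbb R^n$ is a symmetric convex body in isotropic position and $N\ge14n$, then $B_2^n\subset A$ with probability at least $1-\exp(-n^{1/3})$.*

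**Remark.** Our proofs use compactness and give no explicit value of $n_0$. The symmetry of $K$ is used for the lower bounds, but not for Theorem 3.1. We do not know whether the two bounds in Corollary 4.1 coincide when $N/n$ is a constant close to one.
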